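# A Short Proof and a Correction of the Guarantees for Deep Generalized Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A set-valued classifier should cover each class with a prescribed probability while reporting few labels. The main theorem on the Deep Generalized Prediction Set (DeepGPS) classifier (Wang & Qiao, 2024, Theorem 3) asserts an accuracy guarantee and a bound on the excess ambiguity. In this article, we show that the second assertion is false as printed, so the theorem cannot be proved at its stated strength. We then give a three-step argument that uses one standard deviation inequality. For the original estimator, it proves the accuracy guarantee in full, together with a corrected ambiguity bound. For an estimator whose constraint is slightly relaxed instead of tightened, it proves both published conclusions, with the same benchmark and smaller constants, under a mild numerical condition.

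## 1 Introduction

A classifier that must return one label has no way to express doubt. A set-valued classifier can return several labels for an ambiguous observation, and no label for an out-of-distribution (OOD) observation. DeepGPS (Wang & Qiao, 2024) learns such a rule with a neural network. It minimizes a hinge surrogate of the prediction set size, called the ambiguity, under one empirical constraint per class.

Theorem 3 of that paper makes two statements. The first is that every class-specific error is at most a prescribed level $\gamma$. The second is that the ambiguity exceeds a population benchmark by at most a quantity that vanishes with the *unlabeled* sample size. The published proof passes through an inclusion between constraint sets, an intermediate minimizer, and a comparison of two population problems. However, the constraints are tightened by an amount $\vartheta^*$ that depends on the *labeled* sample sizes, and unlabeled data cannot remove the cost of this tightening.

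This article makes three contributions. First, we give an example in which the excess ambiguity equals $K\vartheta^*$ almost surely, where $K$ is the number of classes. This disproves the second statement. Second, we give a short proof of the first statement and of a corrected second statement. Third, we show that the tightening is unnecessary. The benchmark already leaves a safety margin below $\gamma$, and this margin can pay for a relaxed constraint. The comparison of two population problems then disappears from the proof, and both published conclusions follow whenever $2r(1-2\gamma)\ge 1$, where $r$ is the norm bound of the network.

## 2 Related Work

### 2.1 Set-valued Classification

Lei (2014) and Sadinle et al. (2019) study the least ambiguous classifiers with prescribed class-specific accuracy. The kernel predecessor of DeepGPS (Wang & Qiao, 2022) uses a tightened surrogate constraint, and its excess risk bound does contain a term in the labeled sample size. We know of no other proof, and no earlier correction, of the DeepGPS theorem.

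### 2.2 Neyman–Pearson Classification

Relaxing an empirical constraint so that the population optimum stays feasible is an idea of Cannon et al. (2002), developed by Scott & Nowak (2005). Our Theorem 1 follows their argument. Kalan et al. (2026) use the same scheme for surrogate ambiguity with Rademacher complexity bounds. These relaxed estimators may exceed the prescribed error level by a vanishing amount. Under the 0-1 loss, Kalan et al. remove this excess by randomization.

In contrast, Rigollet & Tong (2011) enforce the level exactly by tightening the constraint. They show that tightening can be costly, and they bound the cost using convexity and strict feasibility. Our counterexample is in the spirit of their negative result.

Three further ingredients are classical: truncating a margin loss (Koltchinskii & Panchenko, 2002), bounding a probability by a rescaled hinge loss (see Nemirovski & Shapiro, 2006), and bounding network complexity layer by layer (Bartlett & Mendelson, 2002). What we add is the counterexample, and the observation that against the DeepGPS benchmark a relaxed constraint still gives exact error control, without convexity, strict feasibility or randomization.

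## 3 Methodology

In this section, we recall the setting of Wang & Qiao (2024). Let $Q$ be the target distribution of $X$, which may have an OOD component. Let $Q_k$ be the distribution of $X$ given $Y=k$, for $k\in[K]=\{1,\dots,K\}$. A function $f=(f_1,\dots,f_K)$ predicts the set $\{k:f_k(x)\ge0\}$. Fix $\gamma,\delta\in(0,1)$.

**Assumption 1.** *All inputs satisfy $\|x\|_2\le c_0$.*

**Assumption 2.** *We observe $n$ i.i.d. points from $Q$ and, for each $k$, $n_k$ i.i.d. points from $Q_k$.*

The empirical distributions are denoted by $\widehat Q$ and $\widehat Q_k$. We write $Pg$ for the mean of $g$ under $P$.

**Hypothesis Class.** The class $\mathcal F$ consists of the networks
$$f=h_L\circ\cdots\circ h_1-\rho,\qquad h_l(z)=\mathcal S_l(W_lz),\qquad \|W_l\|_F\le\kappa_l,\qquad \rho\in[0,\bar\rho]^K,$$
where $\mathcal S_l$ applies a fixed 1-Lipschitz function to each coordinate. Hidden weights may be further restricted to closed sets, which covers the random Fourier layer of DeepGPS with its frequencies held fixed. The source writes only $\rho\ge0$. We allow any finite $\bar\rho\ge0$, since unbounded offsets would make $\vartheta^*$ below infinite.

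Put $r=c_0\prod_l\kappa_l>0$. Each network is $\prod_l\kappa_l$-Lipschitz, so
$$\|f(x)-f(x')\|_2\le 2r\quad\text{for all }f\in\mathcal F\text{ and all inputs }x,x'.\tag{1}$$

**Objective Function.** The losses are $\ell_1(u)=[1+u]_+$ and $\ell_{2,\beta}(u)=[1-\beta-u]_+$. Let $s_f=\sum_k\ell_1(f_k)$, and let $\mathcal R(f)=Qs_f$ be the ambiguity. For a tolerance $\beta\in[0,1)$ and budgets $\boldsymbol\nu=(\nu_1,\dots,\nu_K)$, define
$$\mathcal F^+(\beta,\boldsymbol\nu)=\{f\in\mathcal F:Q_k\ell_{2,\beta}(f_k)\le\nu_k\text{ for all }k\},\qquad V(\beta,\boldsymbol\nu)=\min_{f\in\mathcal F^+(\beta,\boldsymbol\nu)}\mathcal R(f).$$
A scalar budget stands for a constant vector. Define $\widehat{\mathcal F}^+$ in the same way, with $\widehat Q_k$ in place of $Q_k$. The estimators solve
$$\mathrm P(\beta,\boldsymbol\nu):\qquad\min_{f\in\widehat{\mathcal F}^+(\beta,\boldsymbol\nu)}\widehat Qs_f .$$
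The networks depend continuously on a compact parameter set. Hence all suprema below are measurable, and minima over nonempty constraint sets are attained. We set $\min\emptyset=\infty$.

**Complexities.** The Rademacher complexity of a class $\mathcal G$ is $\mathfrak R_m(\mathcal G)=\mathbb E\sup_{g\in\mathcal G}\frac1m\sum_{i=1}^m\sigma_ig(x_i)$, where the $\sigma_i$ are independent uniform signs. We use it for $\mathcal F_k=\{f_k:f\in\mathcal F\}$ under $Q_k$, and for $\mathcal F^{\rm sum}=\{s_f:f\in\mathcal F\}$ under $Q$. Set
$$\tau_k=\sqrt{\frac{\log(2K/\delta)}{2n_k}},\qquad\varepsilon_k=2r\tau_k,\qquad\vartheta^*=\max_k\{2\mathfrak R_{n_k}(\mathcal F_k)+\varepsilon_k\},$$
and $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_K)$. This $\vartheta^*$ is the one in the source.

**The Published Statement.** Let $\hat f$ solve the *tightened problem* $\mathrm P(\gamma-\nu-\vartheta^*,\nu)$, and define the benchmark
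$$\mathcal R^*=\min_{\tilde\nu\in[0,\gamma-2\vartheta^*]}V(\gamma-\tilde\nu,\tilde\nu).$$
Theorem 3 of Wang & Qiao (2024) asserts that, with probability at least $1-3\delta$,
$$Q_k(\hat f_k<0)\le\gamma\quad\text{for all }k\in[K],\tag{S1}$$
$$\mathcal R(\hat f)-\mathcal R^*\le12\,\mathfrak R_n(\mathcal F^{\rm sum})+12\sqrt K\,r\sqrt{\frac{\log(2/\delta)}{2n}}.\tag{S2}$$
The range $0\le\nu\le\gamma-\vartheta^*$ is implicit there: the source relies on $\mathbb 1\{u<0\}-\beta\le\ell_{2,\beta}(u)$, which requires $\beta\ge0$.

The benchmark can be simplified at once. Since $\ell_{2,\gamma-t}(u)-t=\max\{1-\gamma-u,-t\}$ is nonincreasing in $t$, the sets $\mathcal F^+(\gamma-t,t)$ grow with $t$. Therefore
$$\min_{\tilde\nu\in[0,\nu]}V(\gamma-\tilde\nu,\tilde\nu)=V(\gamma-\nu,\nu).\tag{2}$$
In particular, $\mathcal R^*=V(2\vartheta^*,\gamma-2\vartheta^*)$ when $2\vartheta^*\le\gamma$. Otherwise (S2) is vacuous.

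## 4 Learning Theory

In this section, we state the complexity rate, the counterexample, and the guarantees. All proofs are in Appendix A.

**Proposition 1.** *There is a constant $C$, depending only on $\mathcal F$ and $c_0$, such that $\mathfrak R_m(\mathcal F_k)\le C/\sqrt m$ and $\mathfrak R_m(\mathcal F^{\rm sum})\le KC/\sqrt m$ for every input distribution and every $m$.*

This gives the rate in $m$ claimed in the source, without the logarithm and without covering numbers. Our constant has a worse dependence on the architecture. Theorem 1 and its corollaries remain valid if the complexities are replaced throughout by deterministic upper bounds, so any sharper estimate can be used instead.

**Proposition 2 (Counterexample).** *Let $Q$ and all $Q_k$ be the point mass at $x_0$. Suppose that the output layer is linear, that $h_L\circ\cdots\circ h_1(x_0)=\mathbf 1$ for some admissible weights, and that $2\vartheta^*\le\gamma$. Then, for every $\nu\in[0,\gamma-\vartheta^*]$ and every $n$, the tightened problem is almost surely feasible and its solutions satisfy*
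$$\mathcal R(\hat f)-\mathcal R^*=K\vartheta^*>0.$$

The DeepGPS architecture meets the hypothesis whenever $\kappa_L\ge\sqrt K$. Indeed, its Fourier feature vector $\widehat\zeta(x_0)$ has norm one, so $W_L=\mathbf 1\widehat\zeta(x_0)^\top$ works.

By Proposition 1, we can fix the $n_k$ so that $2\vartheta^*\le\gamma$. As $n\to\infty$, the right side of (S2) tends to zero while the left side stays equal to $K\vartheta^*$. Thus **(S2) fails with probability one for all large $n$, for every choice of $\nu$.** Remark 2 in the appendix shows that neither a point mass nor $n\gg n_k$ is essential.

The published proof breaks at its display (25), which bounds the expected difference between the empirical risks of two fixed networks by a Rademacher complexity. Symmetrization applies to centered sums, and this difference is not centered. In our example it equals $2K\vartheta^*$.

The positive results all follow from the next theorem. Let
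$$\Delta_n=2\,\mathfrak R_n(\mathcal F^{\rm sum})+4\sqrt K\,r\sqrt{\frac{\log(1/\delta)}{2n}},$$
which is at most one third of the right side of (S2).

**Theorem 1.** *Fix $\beta\in[0,1)$ and $\boldsymbol\nu$. With probability at least $1-2\delta$, every solution $\hat f$ of $\mathrm P(\beta,\boldsymbol\nu)$ satisfies*

*(a) $(1-\beta)\,Q_k(\hat f_k<0)\le\nu_k+2\mathfrak R_{n_k}(\mathcal F_k)+\min\{1,2r\}\tau_k$ for all $k$; and*

*(b) $\mathcal R(\hat f)\le V(\beta,\boldsymbol\nu-\boldsymbol\varepsilon)+\Delta_n$.*

*On the same event, a solution exists if $V(\beta,\boldsymbol\nu-\boldsymbol\varepsilon)<\infty$.*

We first apply it to the original estimator.

**Corollary 1 (Tightened constraint).** *Let $0\le\nu\le\gamma-\vartheta^*$. With probability at least $1-2\delta$, every solution $\hat f$ of $\mathrm P(\gamma-\nu-\vartheta^*,\nu)$ satisfies (S1) and*
$$\mathcal R(\hat f)\le V(\gamma-\nu-\vartheta^*,\nu-\vartheta^*)+\Delta_n.\tag{3}$$
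*If $\nu=\gamma-\vartheta^*$ and $\mathcal R^*$ is attained by a network whose offsets are all at least $2\vartheta^*$, then (3) implies*
$$\mathcal R(\hat f)-\mathcal R^*\le\Delta_n+2K\vartheta^*.\tag{4}$$

The example of Proposition 2 satisfies the offset condition when $\bar\rho\ge2\vartheta^*$. Hence the additional term in (4) is optimal up to a factor of two. The next result removes both that term and the offset condition by changing the constraint.

**Corollary 2 (Relaxed constraint).** *Let $c=\frac{1+1/(2r)}{1-\gamma}$ and $0\le\nu\le\gamma-c\,\vartheta^*$. With probability at least $1-2\delta$, every solution $\hat f$ of $\mathrm P(\gamma-\nu,\nu+\boldsymbol\varepsilon)$ satisfies (S1) and*
$$\mathcal R(\hat f)-\min_{\tilde\nu\in[0,\nu]}V(\gamma-\tilde\nu,\tilde\nu)\le\Delta_n.\tag{5}$$
*In particular, if $2r(1-2\gamma)\ge1$ and $2\vartheta^*\le\gamma$, then the choice $\nu=\gamma-2\vartheta^*$ gives both (S1) and (S2).*

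The reason is that every network in the benchmark class has error at most $(\gamma-2\vartheta^*)/(1-2\vartheta^*)$, by Markov's inequality. This lies at least $2(1-\gamma)\vartheta^*$ below $\gamma$, which is enough to absorb both the relaxation and the sampling error.

**Remark 1.** *The condition $2r(1-2\gamma)\ge1$ holds if $r\ge1$ and $\gamma\le1/4$. Suppose instead that $\|f(x)\|_2\le r$ on $\mathcal F$, a bound the source uses in its complexity estimate. A benchmark network has $Q_kf_k\ge1-\gamma$, so $\mathcal R^*<\infty$ forces $r\ge1-\gamma$. The condition is then automatic for $\gamma\le1/6$. The experiments in the source use $\gamma=0.01$ and $\gamma=0.05$.*

## 5 Conclusion

The accuracy statement of the DeepGPS theorem is correct and has a short proof. Its ambiguity statement is false for the estimator as defined, because it omits the cost of tightening the constraint. One can keep the estimator and account for this cost, as in Corollary 1. Alternatively, one can relax the constraint and keep both conclusions, as in Corollary 2. When $2r(1-2\gamma)<1$, we obtain the latter result only with $\tilde\nu$ ranging over the shorter interval $[0,\gamma-c\vartheta^*]$. Like the original theory, these results concern exact minimizers with unit loss weights.

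## Appendix

## A Proof of Theorems

We use two textbook facts. The first is the contraction inequality: $\mathfrak R_m(\varphi\circ\mathcal G)\le\mathfrak R_m(\mathcal G)$ for every 1-Lipschitz $\varphi:\mathbb R\to\mathbb R$ (Mohri et al., 2018, Lemma 5.7). The second is the following form of their Theorem 3.3. The *oscillation* of a function $g$ is $\sup g-\inf g$.

**Lemma 1.** *Let $\mathcal G$ be a uniformly bounded class of functions, each with oscillation at most $B$. Let $\widehat P$ be the empirical distribution of $m$ i.i.d. points from $P$. With probability at least $1-\eta$,*
$$Pg\le\widehat Pg+2\mathfrak R_m(\mathcal G)+B\sqrt{\frac{\log(1/\eta)}{2m}}\quad\text{for all }g\in\mathcal G.$$

*Proof.* Replacing one point changes $\Phi=\sup_g(Pg-\widehat Pg)$ by at most $B/m$. McDiarmid's inequality therefore gives $\mathbb P(\Phi>\mathbb E\Phi+t)\le e^{-2mt^2/B^2}$. With an independent copy $(x_i')$ of the sample, symmetrization gives $\mathbb E\Phi\le\mathbb E\sup_g\frac1m\sum_i\sigma_i(g(x_i')-g(x_i))\le2\mathfrak R_m(\mathcal G)$. $\square$

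**Proof of Theorem 1**: We apply Lemma 1 in three ways.

i) *Accuracy.* The function $\varphi=\min\{\ell_{2,\beta},1-\beta\}$ is 1-Lipschitz, takes values in $[0,1]$, and satisfies
$$(1-\beta)\mathbb 1\{u<0\}\le\varphi(u)\le\ell_{2,\beta}(u).$$
By (1), $\varphi(f_k)$ has oscillation at most $\min\{1,2r\}$. For each $k$, apply Lemma 1 to $\varphi\circ\mathcal F_k$ with $\eta=\delta/(2K)$. After contraction, it gives for all $f\in\mathcal F$
$$(1-\beta)Q_k(f_k<0)\le Q_k\varphi(f_k)\le\widehat Q_k\ell_{2,\beta}(f_k)+2\mathfrak R_{n_k}(\mathcal F_k)+\min\{1,2r\}\tau_k.$$
Since $\hat f$ is feasible, (a) follows.

ii) *Feasibility of the comparator.* If $V(\beta,\boldsymbol\nu-\boldsymbol\varepsilon)=\infty$, nothing remains to be proved. Otherwise fix a nonrandom $f^*$ attaining this value. The single function $-\ell_{2,\beta}(f_k^*)$ has oscillation at most $2r$ and Rademacher complexity zero. For each $k$, Lemma 1 with $\eta=\delta/(2K)$ gives
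$$\widehat Q_k\ell_{2,\beta}(f_k^*)\le Q_k\ell_{2,\beta}(f_k^*)+\varepsilon_k\le\nu_k.$$
Thus $f^*$ is feasible for $\mathrm P(\beta,\boldsymbol\nu)$. A solution therefore exists, and every solution satisfies $\widehat Qs_{\hat f}\le\widehat Qs_{f^*}$.

iii) *Ambiguity.* By (1), $|s_f(x)-s_f(x')|\le\|f(x)-f(x')\|_1\le2\sqrt Kr$. So each member of $\{s_f-s_{f^*}:f\in\mathcal F\}$ has oscillation at most $4\sqrt Kr$. This class has complexity $\mathfrak R_n(\mathcal F^{\rm sum})$, because the fixed function $s_{f^*}$ contributes a term of mean zero. Lemma 1 with $\eta=\delta$ gives
$$\mathcal R(\hat f)-\mathcal R(f^*)\le\widehat Q(s_{\hat f}-s_{f^*})+\Delta_n\le\Delta_n.$$

The failure probabilities add up to $\delta/2+\delta/2+\delta=2\delta$. $\square$

Both corollaries use the inequality $\gamma-\beta\le\gamma(1-\beta)$, which holds for $\beta\ge0$.

**Proof of Corollary 1**: Take $\beta=\gamma-\nu-\vartheta^*$. The right side of (a) is at most $\nu+\vartheta^*=\gamma-\beta\le\gamma(1-\beta)$, which proves (S1). Since $\varepsilon_k\le\vartheta^*$, part (b) gives (3).

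For (4), lower every offset of the given network by $2\vartheta^*$. By (2) and the identity $\ell_{2,0}(u+2\vartheta^*)=\ell_{2,2\vartheta^*}(u)$, the new network belongs to $\mathcal F^+(0,\gamma-2\vartheta^*)$. This is the class in (3) when $\nu=\gamma-\vartheta^*$. Its ambiguity is at most $\mathcal R^*+2K\vartheta^*$, because $\ell_1$ is 1-Lipschitz. $\square$

**Proof of Corollary 2**: Take $\beta=\gamma-\nu\ge c\vartheta^*$ and $\nu_k=\nu+\varepsilon_k$. Since $\tau_k\le\vartheta^*/(2r)$, the right side of (a) is at most
$$\nu+\Big(1+\frac1{2r}\Big)\vartheta^*\le(\gamma-\beta)+(1-\gamma)\beta=\gamma(1-\beta).$$
This proves (S1). Part (b) and (2) give (5). Finally, $c\le2$ is equivalent to $2r(1-2\gamma)\ge1$. $\square$

**Proof of Proposition 1**: Write $Tg=\frac1m\sum_i\sigma_ig(x_i)$. For any class $\mathcal G$ and fixed $g_0\in\mathcal G$, both $\sup_gT(g-g_0)$ and $\sup_gT(g_0-g)$ are nonnegative and have mean $\mathfrak R_m(\mathcal G)$. Hence
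$$\mathbb E\sup_{g\in\mathcal G}|Tg|\le2\mathfrak R_m(\mathcal G)+\|g_0\|_\infty/\sqrt m.\tag{6}$$

We show by induction on the layer that the functions computed by any one unit form a class of complexity $O(m^{-1/2})$. An input coordinate is a single bounded function and has complexity zero. Let $\mathcal G_j$ be the class of unit $j$ in layer $l-1$. All weights in layer $l$ have absolute value at most $\kappa_l$. By contraction, a unit in layer $l$ therefore has complexity at most $\kappa_l\sum_j\mathbb E\sup_{g\in\mathcal G_j}|Tg|$. By (6), this is $O(m^{-1/2})$, with a constant that does not depend on the distribution.

The offset adds at most $\bar\rho/\sqrt m$. Subadditivity of the supremum and contraction then give $\mathfrak R_m(\mathcal F^{\rm sum})\le\sum_k\mathfrak R_m(\mathcal F_k)$, with all terms taken under the same distribution. $\square$

**Proof of Proposition 2**: For $t\ge0$, the inequality $[v+t]_+\le t$ holds exactly when $v\le0$. The tightened constraints therefore read $f_k(x_0)\ge1-\gamma+\vartheta^*$, for every $\nu$. The benchmark constraints read $f_k(x_0)\ge1-\gamma$, for every $\tilde\nu$.

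Scaling $W_L$ and taking $\rho=0$ realizes $f(x_0)=t\mathbf 1$ for every $t\in[0,1]$, so both thresholds are attained. On both constraint sets, the empirical and population objectives equal $\sum_k(1+f_k(x_0))$. Hence
$$\mathcal R(\hat f)=K(2-\gamma+\vartheta^*),\qquad\mathcal R^*=K(2-\gamma).$$
If $\bar\rho\ge2\vartheta^*$, then $\mathcal R^*$ is also attained with scale $1-\gamma+2\vartheta^*$ and offsets $2\vartheta^*$, as claimed after Corollary 1. $\square$

**Remark 2.** *The counterexample persists under two changes.*

*(i) Comparable sample sizes. Suppose in addition that $\|f(x_0)\|_2\le r$ on $\mathcal F$, as for ReLU networks with $\bar\rho=0$. Then $|s_f(x_0)-K|\le\sqrt Kr$, so $\mathfrak R_n(\mathcal F^{\rm sum})\le r\sqrt{K/n}$. For $\delta\le1/4$ we have $\log(2/\delta)\ge2$, and the right side of (S2) is at most $12\vartheta^*\sqrt{Kn_1/n}$. Thus (S2) fails whenever $Kn>144n_1$. This includes $n=Kn_1$ with $K\ge13$, and $n=n_1$ with $K\ge145$.*

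*(ii) Distributions with densities. Fix the $n_k$ so large that $2\vartheta^*\le\gamma$ for every distribution, and put $w=\varepsilon_1/8$. Let $Q$ and the $Q_k$ be any distributions supported within distance $wc_0/r$ of $x_0$, so that $|f_k(X)-f_k(x_0)|\le w$. The network with $f(x_0)=\mathbf 1$ is feasible for the tightened problem. Every feasible network has $\widehat Q_kf_k\ge1-\gamma+\vartheta^*$, and hence ambiguity at least $K(2-\gamma+\vartheta^*-2w)$. The network with $f(x_0)=(1-\gamma+w)\mathbf 1$ lies in the benchmark class and has ambiguity at most $K(2-\gamma+2w)$. The excess is therefore at least $K\varepsilon_1/2$ for every $n$.*
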